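\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scp}[1]{\langle #1 \rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\cx}{\mathsf{x}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{Iterated-logarithm lower bounds for input-to-state gains w.r.t.~attractors of certain cubic reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
For every $n$ and every dimension $d \ge 2$, we construct a smooth bounded domain with the following property. For the reaction-diffusion equation with nonlinearity $r+\mu r^2-r^3$, with any sufficiently small $\mu \ne 0$ and any bounded disturbance profile outside one hyperplane, every local input-to-state gain w.r.t.~the global attractor satisfies $\gamma(\delta) \ge 1/\log_n(1/\delta)$ for small $\delta$. Here $\log_n$ is the $n$-fold iterated logarithm. Corresponding lower bounds hold for the rate of attraction and for the displacement of the attractor when the linear coefficient is increased. In contrast, for dissipative analytic nonlinearities and bounded profiles, there is a H\"older asymptotic gain on every smooth bounded domain.
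}
\end{abstract}

\section{Introduction}

This paper is about the quantitative robustness of the reaction-diffusion equation
\begin{align} \label{eq:rd}
\begin{split}
\partial_t y(t,\zeta) &= \Delta y(t,\zeta) + g(y(t,\zeta)) + h(\zeta)u(t) \qquad (\zeta \in \Omega) \\
y(t,\zeta) &= 0 \qquad (\zeta \in \partial\Omega)
\end{split}
\end{align}
against disturbances $u \in \mathcal{U} := L^\infty([0,\infty),\R)$. The domain $\Omega \subset \R^d$ is smooth and bounded and $g$ is dissipative, so that the equation with $u=0$ has a global attractor $\Theta$ in $X := L^2(\Omega)$. Dashkovskiy, Kapustyan and Schmid~\cite{DKS} proved that~\eqref{eq:rd} is locally input-to-state stable w.r.t.~$\Theta$. That is, for suitable $\beta \in \mathcal{KL}$ and $\gamma \in \mathcal{K}$, the solution $S_u(t,y_0)$ with initial value $y_0$ obeys
\begin{align} \label{eq:iss}
\norm{S_u(t,y_0)}_\Theta \le \beta(\norm{y_0}_\Theta,t) + \gamma(\norm{u}_\infty) \qquad (t \ge 0)
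\end{align}
whenever $\norm{y_0}_\Theta := \dist(y_0,\Theta)$ and $\norm{u}_\infty$ are small. In~\cite{SKD} the same authors obtained an asymptotic gain $\gamma_\infty \in \mathcal{K}$:
\begin{align} \label{eq:ag}
\limsup_{t\to\infty} \norm{S_u(t,y_0)}_\Theta \le \gamma_\infty(\norm{u}_\infty).
\end{align}
These results do not say how large $\beta$, $\gamma$ and $\gamma_\infty$ are, and so they do not say how small a disturbance must be to meet a given tolerance. For merely smooth $g$ one cannot hope for an answer, since even single solutions may converge arbitrarily slowly~\cite{GPS}. The examples of~\cite{DKS} are polynomials, however. For these, the \L ojasiewicz--Simon inequality makes every undisturbed solution converge to an equilibrium at least at an algebraic rate~\cite{Simon}, \cite{HJ}. It is therefore natural to expect power laws in~\eqref{eq:iss} and~\eqref{eq:ag}.
\smallskip

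We show that this expectation is right for~\eqref{eq:ag} and wrong for~\eqref{eq:iss}, where not even a fixed number of iterated logarithms suffices. Throughout, we assume $h \in L^q(\Omega)$ with $q \ge 2$ and $q > d/2$, which allows every $h \in X$ if $d \le 3$. For dissipative analytic $g$ one can then take $\gamma_\infty(r) = C(r^\vartheta + r)$ with some $\vartheta > 0$ (Theorem~\ref{thm:ag}). Our main result (Theorem~\ref{thm:main}) concerns the perturbed Chafee--Infante nonlinearity
\begin{align} \label{eq:g}
g(r) = r + \mu r^2 - r^3.
\end{align}
For every $d \ge 2$ and $n \in \N$ it provides a domain $\Omega \subset \R^d$ such that, for all sufficiently small $\mu \ne 0$ and all $h$ outside one hyperplane, any $\beta$ and $\gamma$ with~\eqref{eq:iss} satisfy
\begin{align} \label{eq:lower}
\gamma(\delta) \ge \frac{1}{\log_n(1/\delta)} \qquad \text{and} \qquad \beta(\delta,1/\delta) \ge \frac{1}{\log_n(1/\delta)}
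\end{align}
for all small $\delta > 0$. In fact, each of the following produces states at a distance of at least $1/\log_n(1/\delta)$ from $\Theta$:
\begin{itemize}
\item[(i)] a disturbance of size at most $\delta$ acting for one unit of time on a suitable state in $\Theta$,
\item[(ii)] a suitable initial error of size at most $\delta$, observed at some time later than $1/\delta$,
\item[(iii)] the passage from $\Theta$ to the global attractor for the nonlinearity $g(r)+\delta r$.
\end{itemize}
The proof has two main parts. We find an explicit cubic form in $k$ variables whose gradient flow has $k$ time scales, each the logarithm of the one before. We then show that every cubic form is, up to a positive factor, exactly the form $\phi \mapsto \int_\Omega \phi^3$ on a Dirichlet eigenspace of some smooth domain.
\smallskip

The classical quantitative results on attractors of gradient systems assume that all equilibria are hyperbolic. The attraction is then exponential and the attractor is H\"older robust~\cite{BV}; see~\cite{ACT} for recent shadowing estimates in the Morse--Smale case. Without hyperbolicity, the fine asymptotics of single solutions of analytic gradient systems are studied in~\cite{KMP} and~\cite{CH}, and the splitting of a homogeneous gradient flow into a radial and an angular motion, which we iterate, is a standard device of that theory. We know of no earlier result showing that the attractor of a polynomial equation~\eqref{eq:rd} can be more fragile than a prescribed iterated logarithm allows. Our two theorems also separate the optimal gains in~\eqref{eq:iss} and~\eqref{eq:ag}, which agree for linear systems~\cite{Kar}. The construction of the domain draws on three known ideas: the stable realization of multiple eigenvalues by Colin de Verdi\`ere~\cite{CdV}, the approximation of potentials by small holes as in Cioranescu and Murat~\cite{CM}, and the use of the domain to realize dynamics in spatially homogeneous equations by Dancer and Pol\'a\v{c}ik~\cite{DP}.
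\smallskip

Our notation is as follows. We write $\norm{\cdot}$ and $\scp{\cdot,\cdot}$ for the norm and scalar product of $X$, and $Y$ for the space of continuous functions on $\ol\Omega$ vanishing on $\partial\Omega$, with the maximum norm $\norm{\cdot}_Y$. For $B \subset X$ we put $\dist(B,\Theta) := \sup_{y \in B}\norm{y}_\Theta$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ vanishing at $0$. A continuous function of two variables is in $\mathcal{KL}$ if it is of class $\mathcal{K}$ in the first and decreases to $0$ in the second. Finally, $\log_1 := \log$ and $\log_{n+1} := \log \circ \log_n$, and $C$ denotes constants that may change from line to line.

\section{Some preliminaries}

This section collects standard facts about~\eqref{eq:rd} and the invariant manifold estimates used later.

\begin{cond} \label{cond}
\begin{itemize}
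\item[(i)] $\Omega \subset \R^d$ is open, bounded and connected, with $C^\infty$ boundary.
\item[(ii)] $g$ is real analytic, and there are $p \ge 2$ and $c_0,c_1,c_2,\lambda > 0$ with
\begin{align*}
-c_0 - c_1|r|^p \le g(r)r \le c_0 - c_2|r|^p \qquad \text{and} \qquad g'(r) \le \lambda \qquad (r \in \R).
\end{align*}
\item[(iii)] $h \in L^q(\Omega)$ for some $q \in [2,\infty)$ with $q > d/2$.
\end{itemize}
\end{cond}

Part (ii) holds for all polynomials of odd degree with negative leading coefficient. Under Condition~\ref{cond}, weak solutions are global and unique and the attractor $\Theta$ exists~\cite{DKS}. The comparison principle and the basic energy estimate give
\begin{gather}
|S_u(t,y_1)-S_0(t,y_2)| \le \e^{\lambda t}\e^{t\Delta}|y_1-y_2| + \norm{u}_\infty \int_0^t \e^{\lambda s}\e^{s\Delta}|h| \d s, \label{eq:comp}\\
\limsup_{t\to\infty}\norm{S_u(t,y_0)} \le C(1+\norm{u}_\infty). \label{eq:diss}
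\end{gather}
We also use the following facts, for which see~\cite{BV}, \cite{Henry}, \cite{Robinson}. Mild solutions with values in $Y$ are weak solutions. The attractor is compact in $Y \cap H^1_0(\Omega)$, and it is the union of all bounded undisturbed orbits defined on $(-\infty,0]$. The energy
\begin{align*}
E(y) := \int_\Omega \Big( \frac12|\nabla y|^2 - \int_0^{y} g(r) \d r \Big) \d\zeta
\end{align*}
decreases strictly along nonconstant orbits in $\Theta$, and all limit points of such orbits as $t \to -\infty$ are equilibria.
\smallskip

For the rest of this section, let $g$ be given by~\eqref{eq:g} with $|\mu| \le 1$. Let $A := \Delta+1$ with Dirichlet conditions and $K := \ker A$. Denote by $P_-,P_0,P_+$ the spectral projections for the negative, zero and positive eigenvalues of $A$. Choose $\omega > 0$ such that all nonzero eigenvalues have modulus at least $3\omega$. The smoothing property of the heat semigroup and $q > d/2$ imply
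\begin{align} \label{eq:dich}
\norm{\e^{tA}P_-}_{L(Y)} + \norm{\e^{-tA}P_+}_{L(Y)} \le C\e^{-3\omega t} \quad (t \ge 0), \qquad \int_0^\infty \e^{\omega t}\norm{\e^{tA}P_-h}_Y \d t < \infty.
\end{align}
For $\rho \in (0,1]$ we consider the truncated equation
\begin{align} \label{eq:trunc}
\dot y = (A+\delta)y + N(y) + hu, \qquad N(r) := \mu\tilde r^2 - \tilde r^3, \qquad \tilde r := \max\{-\rho,\min\{r,\rho\}\}.
\end{align}
As long as $\norm{y}_Y \le \rho$, this is~\eqref{eq:rd} with the nonlinearity $g(r)+\delta r$. The function $N$ has Lipschitz constant at most $5\rho$, and $|N(r)| \le 2r^2$. We call a solution on $(-\infty,0]$ \emph{tempered} if $\sup_{t \le 0}\e^{\omega t}\norm{y(t)}_Y < \infty$.

\begin{lm} \label{lm:mf}
There are $\rho_0, C > 0$, depending only on $\Omega$ and $h$, such that the following statements about~\eqref{eq:trunc} hold for $\rho \le \rho_0$.
\begin{itemize}
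\item[(i)] Let $u=0$ and $0 \le \delta \le \omega/2$. There is a map $H_\delta: K \to (1-P_0)Y$ with Lipschitz constant at most $C\rho$ and with $\norm{H_\delta(\xi)}_Y \le C\norm{\xi}^2$ whose graph $\mathcal{M}_\delta := \{\xi+H_\delta(\xi): \xi \in K\}$ is a union of complete tempered orbits. It contains all equilibria.
\item[(ii)] Let $\delta = 0$ and let $y^0$ be a tempered undisturbed solution. For every $u \in L^\infty(-\infty,0)$ there is a unique tempered solution $y$ with $(P_0+P_+)(y(0)-y^0(0)) = 0$, and
\begin{align*}
\sup_{t\le0}\e^{\omega t}\norm{y(t)-y^0(t)}_Y \le C \operatorname*{ess\,sup}_{t \le 0}\e^{\omega t}|u(t)|.
\end{align*}
\item[(iii)] Let $\delta=0$ and $u=0$. For every tempered solution $y$ there is a solution $\ol y$ in $\mathcal{M}_0$ such that, with $m := \norm{P_+y(0)} + \norm{P_0y(0)}^2$,
\begin{align*}
\norm{\ol y(t)-y(t)}_Y \le Cm\,\e^{\omega t} \quad (t \le 0) \qquad \text{and} \qquad \norm{P_0(\ol y(0)-y(0))} \le C\rho\, m.
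\end{align*}
\end{itemize}
\end{lm}

\begin{proof}
We use the Lyapunov--Perron method. By~\eqref{eq:dich}, the right-hand side of each of the three integral equations below has Lipschitz constant at most $C\rho \le 1/2$ in the indicated norm.

(i) Write $U(t) := \e^{t(A+\delta)}$. The complete solutions with $P_0y(0) = \xi$ and finite norm $\sup_{t\in\R}\e^{-\omega|t|}\norm{y(t)}_Y$ are the solutions of
\begin{align*}
y(t) = U(t)\xi + \int_0^t U(t-s)P_0 f \d s + \int_{-\infty}^t U(t-s)P_- f \d s - \int_t^\infty U(t-s)P_+ f \d s
\end{align*}
with $f = N(y(s))$. So there is exactly one, it depends Lipschitz continuously on $\xi$, and $\norm{y(t)}_Y \le C\norm{\xi}\e^{\omega|t|}$. Let $H_\delta(\xi) := y(0)-\xi$, which is given by the last two integrals at $t=0$. Their kernels decay like $\e^{-5\omega|s|/2}$, so the two bounds on $N$ give the two bounds on $H_\delta$. The remaining claims follow from uniqueness.

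(ii) The tempered solutions with $(P_0+P_+)y(0) = \xi$ are the solutions of
\begin{align*}
y(t) = \e^{tA}\xi + \int_0^t \e^{(t-s)A}(P_0+P_+) f \d s + \int_{-\infty}^t \e^{(t-s)A}P_- f \d s
\end{align*}
with $f = N(y(s))+hu(s)$. The claim follows by contraction in the norm $\sup_{t\le0}\e^{\omega t}\norm{y(t)}_Y$.

(iii) In the norm $\sup_{t\le0}\e^{-\omega t}\norm{z(t)}_Y$ we solve
\begin{align*}
z(t) &= \e^{tA}P_+\big(H_0(P_0y(0)+P_0z(0)) - y(0)\big) \\
&\quad + \int_0^t \e^{(t-s)A}P_+ f \d s + \int_{-\infty}^t \e^{(t-s)A}(P_0+P_-) f \d s
\end{align*}
with $f = N(y(s)+z(s))-N(y(s))$. The solution has norm at most $Cm$, and hence $P_0z(0) = \int_{-\infty}^0 P_0f \d s$ has norm at most $C\rho m$. Now $\ol y := y+z$ is a tempered solution with $P_+\ol y(0) = P_+H_0(P_0\ol y(0))$. By the uniqueness in (ii), it lies in $\mathcal{M}_0$.
\end{proof}

\section{A H\"older asymptotic gain result}

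We first show what analyticity does give. The second step of the proof is a version of Simon's reduction~\cite{Simon}.

\begin{thm} \label{thm:ag}
Under Condition~\ref{cond} there are $C > 0$ and $\vartheta \in (0,1)$ such that
\begin{align*}
\limsup_{t\to\infty}\norm{S_u(t,y_0)}_\Theta \le C\big(\norm{u}_\infty^\vartheta + \norm{u}_\infty\big) \qquad (y_0 \in X, \ u \in \mathcal{U}).
\end{align*}
\end{thm}

\begin{proof}
\emph{Step 1.} By~\eqref{eq:diss} it suffices to treat small $\norm{u}_\infty \le 1$. By~\eqref{eq:diss} and by~\eqref{eq:comp} with $t=1$ and $y_2 \in \Theta$, all solutions then eventually stay in a fixed bounded subset of $L^\infty(\Omega)$. So $g(y)+hu$ is eventually bounded in $L^q(\Omega)$. By variation of constants, all solutions eventually stay in a fixed compact set $B \subset Y$.
\smallskip

\emph{Step 2.} Let $G(y) := \Delta y + g(y)$. We claim that there are a finite set $Z \subset \R$ and $\eps_0, C_0 > 0$, $\vartheta \in (0,1/2]$ such that
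\begin{align} \label{eq:loj}
\dist(E(y),Z) \le C_0\norm{G(y)} \qquad \text{and} \qquad \norm{y}_\Theta \le C_0\norm{G(y)}^{2\vartheta}
\end{align}
for all $y \in B \cap H^2(\Omega) \cap H^1_0(\Omega)$ with $\norm{G(y)} \le \eps_0$. By compactness, such $y$ are close in $Y$ to the compact set of equilibria when $\eps_0$ is small. So it is enough to prove~\eqref{eq:loj} in a $Y$-neighborhood of one equilibrium $y_*$, with $Z = \{E(y_*)\}$.

Let $P$ be the orthogonal projection onto $\ker(\Delta+g'(y_*))$. For small $\xi$ in this kernel, the analytic implicit function theorem in $W^{2,s} \cap W^{1,s}_0$ with $s > \max\{d,2\}$ gives $y_\xi$ near $y_*$ with $P(y_\xi-y_*) = \xi$ and $(1-P)G(y_\xi) = 0$. The function $\Gamma(\xi) := E(y_\xi)$ is analytic and $\nabla\Gamma(\xi) = -G(y_\xi)$. Given $y$, let $\xi := P(y-y_*)$ and $w := y-y_\xi$. Then $Pw = 0$ and $G(y)-G(y_\xi) = (\Delta+V)w$ with $V$ uniformly close to $g'(y_*)$. Applying $1-P$ gives $\norm{w}_{H^2} \le C\norm{G(y)}$, and therefore
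\begin{align*}
\norm{\nabla\Gamma(\xi)} \le C\norm{G(y)} \qquad \text{and} \qquad |E(y)-\Gamma(\xi)| \le C\norm{G(y)}^2.
\end{align*}
Near $\xi = 0$, the finite-dimensional \L ojasiewicz inequalities~\cite{Loj} give $|\Gamma(\xi)-\Gamma(0)| \le \norm{\nabla\Gamma(\xi)}$ and $\dist(\xi,\{\nabla\Gamma = 0\}) \le C\norm{\nabla\Gamma(\xi)}^{2\vartheta}$. Since $y_\xi \in \Theta$ whenever $\nabla\Gamma(\xi) = 0$, we obtain~\eqref{eq:loj}.
\smallskip

\emph{Step 3.} Let $\delta > 0$ be small, $\norm{h}\norm{u}_\infty \le \delta$ and $y(t) := S_u(t,y_0)$. For large $t$, maximal $L^2$-regularity shows that $v(t) := E(y(t))$ is locally absolutely continuous, with
\begin{align} \label{eq:dE}
\dot v = -\scp{G(y),G(y)+hu} \le -\tfrac12\norm{G(y)}^2 + \tfrac12\delta^2.
\end{align}
By~\eqref{eq:loj}, $\dot v \le 0$ at almost all times at which $\dist(v,Z) > C_0\delta$. So $v$ cannot cross upwards any level outside the closed $C_0\delta$-neighborhood of $Z$. As $v$ is also bounded below, it is bounded and $\limsup v - \liminf v \le 2C_0\delta\,\#Z$. By~\eqref{eq:dE}, every interval $[t-1,t]$ with large $t$ then contains a time $s$ with $\norm{G(y(s))} \le C\delta^{1/2}$. Now~\eqref{eq:comp}, the invariance of $\Theta$ and~\eqref{eq:loj} give $\norm{y(t)}_\Theta \le C(\norm{y(s)}_\Theta + \delta) \le C\delta^\vartheta$.
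\end{proof}

\section{A cubic model system}

In this section we fix $k \ge 3$ and study the cubic form
\begin{align} \label{eq:F}
F(x) := \frac13\sum_{i=1}^k x_i^3 + \frac12\sum_{1 \le i<l \le k}x_ix_l^2 \qquad (x \in \R^k).
\end{align}
With $\sigma_j := x_1+\dots+x_j$, its gradient is given by
\begin{align} \label{eq:gradF}
\partial_jF(x) = \sigma_jx_j + \frac12\sum_{l>j}x_l^2.
\end{align}
For $M > 0$ and $\delta \ge 0$, an \emph{$(M,\delta)$-curve} is a $C^1$ map $x: (-\infty,0] \to \R^k$ with
\begin{align*}
|\dot x - \delta x - \nabla F(x)| \le M|x|^3.
\end{align*}
All constants in this section depend only on $k$ and $M$. We put $\alpha := 3^{1-k}$. The first lemma says that curves coming out of the origin lie in the positive orthant, up to an error of higher order.

\begin{lm} \label{lm:orthant}
There are $r, C > 0$ such that every $(M,0)$-curve with $\sup_{t \le 0}|x(t)| \le r$ and $\lim_{t\to-\infty}x(t) = 0$ satisfies
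\begin{align*}
x_j(0) \ge -C|x(0)|^{1+\alpha} \qquad (j=1,\dots,k).
\end{align*}
\end{lm}

\begin{proof}
We may assume $x(0) \ne 0$, and then $x$ never vanishes by Gr\"onwall's lemma. For small $r \le 1$ we have $\dot x_1 \ge |x|^2/4$, and so $|\dot x| \le C\dot x_1$. Integration from $-\infty$ gives $|x| \le Cx_1$, and hence $1/4 \le \dot x_1/x_1^2 \le C$. We pass to the reversed time $\tau := \tau_0 - t$ with $\tau_0 := 1/x_1(0) \ge 1$ and denote $\tau$-derivatives by a prime. Then
\begin{align} \label{eq:size}
\frac{1}{C\tau} \le x_1 \le |x| \le \frac{C}{\tau} \qquad (\tau \ge \tau_0).
\end{align}
We show by induction on $m$ that $x_i \ge -C\tau^{-1-a}$ for all $i \le m$ and $\tau \ge \tau_0$, where $a := 3^{1-m}$. This is clear for $m=1$, and for $m=k$ and $\tau = \tau_0$ it is the assertion.

Suppose that it holds for some $m<k$. We add $C\tau^{-1-a}$ to each of $x_2,\dots,x_m$ and keep the old names. Then $x_1,\dots,x_m \ge 0$, the bounds~\eqref{eq:size} still hold, and
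\begin{align} \label{eq:rev}
x_j' = -\sigma_jx_j - \frac12\sum_{l>j}x_l^2 + O(\tau^{-2-a}) \qquad (j=1,\dots,k).
\end{align}

\emph{Step 1: an integral bound for $\sigma_m$.} By~\eqref{eq:size} there is a constant $b \in (0,1]$ with $b\sigma_m \le a/(3\tau)$. The function $\ell := \sum_{i\le m}b^{m-i}x_i$ is comparable to $1/\tau$, and
\begin{align*}
\sum_{i\le m}b^{m-i}\sigma_ix_i = \sigma_m\ell - \sum_{i<l\le m}b^{m-i}x_ix_l \ge (1-b)\sigma_m\ell.
\end{align*}
So~\eqref{eq:rev} gives $\ell'/\ell \le -\sigma_m + a/(3\tau) + C\tau^{-1-a}$. After integration we get, with a constant $C_1 \ge 0$,
\begin{align} \label{eq:intsigma}
\int_{\tau_1}^{\tau}\sigma_m \le \Big(1+\frac a3\Big)\log\frac{\tau}{\tau_1} + C_1 \qquad (\tau \ge \tau_1 \ge \tau_0).
\end{align}

\emph{Step 2: the bound for $w := -x_{m+1}$.} There is a constant $\tau_*$ such that the error in~\eqref{eq:rev} is at most $w^2/4$ whenever $\tau \ge \tau_*$ and $w \ge \tau^{-1-a/3}$. At such times,
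\begin{align} \label{eq:w}
w' \ge -\sigma_mw \qquad \text{and} \qquad x_i' \le -\sigma_ix_i - w^2/4 \qquad (i \le m).
\end{align}
Assume that $w(\tau_1) > \e^{C_1}\tau_1^{-1-a/3}$ for some $\tau_1 \ge \max\{\tau_0,\tau_*\}$. As long as~\eqref{eq:w} holds, \eqref{eq:intsigma} yields
\begin{align*}
w(\tau) \ge \e^{-C_1}(\tau_1/\tau)^{1+a/3}\,w(\tau_1) > \tau^{-1-a/3}.
\end{align*}
Hence~\eqref{eq:w} holds for all $\tau \ge \tau_1$. The quotients $z_i := x_i/w \ge 0$ therefore satisfy
\begin{align*}
z_i' \le (x_{i+1}+\dots+x_m)z_i - w/4 \qquad (i \le m, \ \tau \ge \tau_1).
\end{align*}
The case $i=m$ shows that $w$ is integrable on $[\tau_1,\infty)$ and that $z_m$ is bounded, so $x_m$ is integrable. If $x_{i+1},\dots,x_m$ are integrable, then $z_i$ is bounded, and so $x_i$ is integrable too. Thus $x_1$ is integrable, which contradicts~\eqref{eq:size}.

We conclude that $w \le \e^{C_1}\tau^{-1-a/3}$ for $\tau \ge \max\{\tau_0,\tau_*\}$. For $\tau_0 \le \tau \le \tau_*$, a bound of the same form follows from~\eqref{eq:size}. This completes the induction.
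\end{proof}

The second lemma exhibits points which are clearly outside the orthant, but whose past comes extremely close to the origin. We use the ratios $s_1 := x_1$ and $s_j := x_j/x_{j-1}$ for $j \ge 2$, and the region
\begin{align*}
\mathcal{C} := \big\{x \in \R^k: \ x_1,\dots,x_{k-1} > 0, \ \ |s_j| \le \kappa \text{ for all } j, \ \ |x_k| \ge x_1^{5/4}\big\}.
\end{align*}
Here $\kappa \le 1/2$, so that $|x| \le 2x_1$ on $\mathcal{C}$. For small $\eps > 0$ we set
\begin{align} \label{eq:xeps}
\eta := \frac{1}{10\log_{k-1}(1/\eps)} \qquad \text{and} \qquad x^\eps := \eta^{4k/\alpha}\big(1,\eta,\dots,\eta^{k-2},-\eta^{k-1}\big).
\end{align}

\begin{lm} \label{lm:escape}
For a sufficiently small $\kappa$, the following statements hold.
\begin{itemize}
\item[(i)] Every $(M,0)$-curve with $x(0) \in \mathcal{C}$ and $x_k(0) > 0$ satisfies $|x(t)| \le 2|x(0)|$ for all $t \le 0$.
\item[(ii)] Let $\eps$ be sufficiently small. For every $\delta \ge 0$ and every $(M,\delta)$-curve with $x(0) = x^\eps$, there is a $T > 0$ such that $|x(t)| \le 2|x^\eps|$ on $[-T,0]$ and such that $x^* := x(-T)$ satisfies
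\begin{align} \label{eq:xstar}
x^* \in \mathcal{C}, \qquad x_1^* = \eps, \qquad |x^*_j| \le 2\eta\,x^*_{j-1} \quad (2 \le j \le k), \qquad x_k^* \le -\eps^{9/8}.
\end{align}
If $\delta = 0$, then $T \ge 1/(4\eps)$.
\end{itemize}
\end{lm}

\begin{proof}
On $\mathcal{C}$ we have $M|x|^3 \le 8M\kappa^{1/2}x_k^2$. So~\eqref{eq:gradF} shows that, at all times when an $(M,\delta)$-curve is in $\mathcal{C}$,
\begin{align*}
\dot x_j/x_j = \delta + \sigma_j + O\big(\kappa^{1/2}|x_{\min\{j+1,k\}}|\big).
\end{align*}
Subtracting consecutive equations, we find for small $\kappa$ that
\begin{align} \label{eq:s}
\dot s_1/s_1 = \delta + a_1x_1 \qquad \text{and} \qquad \dot s_j/s_j = a_jx_j \quad (j \ge 2), \qquad \text{with } a_j(t) \in [1/2,2].
\end{align}
In particular, $\dot s_j > 0$ for all $j$. Also, the logarithmic derivative of $|x_k|/x_1^{5/4}$ is at most $-x_1/8 + C\kappa x_1 < 0$, and no coordinate can reach $0$ in finite time. So in backward time the curve can leave $\mathcal{C}$ only where $s_k = -\kappa$, and $x_1$ decreases until then. This proves (i).

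For (ii), note that $x^\eps$ is an interior point of $\mathcal{C}$ and that $x^\eps_1 > \eps$. Let $[-T,0]$ be the largest interval on which $x \in \mathcal{C}$ and $x_1 \ge \eps$. It is bounded because $\dot x_1 \ge x_1^2/2$. For $j \ge 2$, \eqref{eq:s} gives
\begin{align*}
-\frac{\mathrm{d}}{\mathrm{d}t}\frac{1}{s_j} = a_jx_{j-1} \le 4\frac{\mathrm{d}}{\mathrm{d}t}\log s_{j-1}, \qquad \text{so} \qquad \frac{1}{s_j(t)} \le \frac{1}{s_j(0)} + 4\log\frac{1}{s_{j-1}(t)}
\end{align*}
on $[-T,0]$. Write $L_j := \log_j(1/\eps)$. We have $1/s_1 \le 1/\eps$, and $1/s_j(0) = 10L_{k-1} = o(L_{j-1})$ for $2 \le j \le k-1$, while $1/s_k(0) = -10L_{k-1}$. For small $\eps$ it follows successively that
\begin{align*}
1/s_j \le 5L_{j-1} \quad (2 \le j \le k-1) \qquad \text{and} \qquad 1/s_k \le -10L_{k-1} + 4\log(5L_{k-2}) \le -5L_{k-1}.
\end{align*}
Thus $\eta \le |s_k| \le 2\eta < \kappa$ on $[-T,0]$, and so the interval ends because $x_1(-T) = \eps$. At that time $|x_k| = \eps|s_2\cdots s_k| \ge \eps(10L_1)^{1-k} \ge \eps^{9/8}$, which gives~\eqref{eq:xstar}. Finally, for $\delta=0$ we have $\dot x_1 \le 2x_1^2$, so that $2T \ge 1/\eps - 1/x_1^\eps \ge 1/(2\eps)$.
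\end{proof}

\section{A realization result for cubic forms}

The two lemmas above rest on the exact coefficients of~\eqref{eq:F}. We therefore have to realize this form exactly, and not only approximately.

\begin{thm} \label{thm:real}
Let $d \ge 2$ and $k \in \N$, and let $F$ be any cubic form on $\R^k$. Then there are a bounded connected domain $\Omega \subset \R^d$ with $C^\infty$ boundary, a number $c > 0$ and an orthonormal basis $\phi_1,\dots,\phi_k$ of the Dirichlet eigenspace $\ker(\Delta+1)$ such that
\begin{align} \label{eq:real}
\int_\Omega (x_1\phi_1+\dots+x_k\phi_k)^3 \d\zeta = 3cF(x) \qquad (x \in \R^k).
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1: an eigenspace on a box.} The points $(2ab,b^2-a^2)/(a^2+b^2)$ with $0<a<b$, $a$ even and $b$ odd, are dense in the positive quarter of the unit circle. Choose $k$ of them whose first coordinates lie in $(1/2,1)$ and are in general position, and multiply by an odd common denominator $R$. This gives points $(n_i,m_i) \in \N^2$ on the circle of radius $R$ such that
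\begin{itemize}
\item $n_i$ is even, $m_i$ is odd and $R/2 < n_i < R$ for $i \le k$,
\item the sums $n_i+n_j+n_l$ with $i \le j \le l \le k$ are pairwise distinct.
\end{itemize}
Let $(n_i,m_i)$, $k < i \le k'$, be the remaining points with positive integer coordinates on that circle. On $D := (0,\pi)^2\times(0,\pi/R)^{d-2}$, the eigenspace of $-\Delta+1$ for the eigenvalue $\Lambda := (d-1)R^2+1$ has the orthonormal basis
\begin{align*}
e_i(\zeta) := c_D\sin(n_i\zeta_1)\sin(m_i\zeta_2)\prod_{j=3}^d\sin(R\zeta_j) \qquad (i \le k'),
\end{align*}
where $c_D$ is a normalizing constant.

For small $W \in C^\infty(\ol D)$ put $B_W := (-\Delta+1+W)^{-1}$. Let $B$ be a self-adjoint operator on $L^2(D)$ that is close to $B_0$ in norm, and let $\Pi(B)$ be its spectral projection for a small fixed interval around $1/\Lambda$. It has rank $k'$. We orthonormalize the vectors $\Pi(B)e_i$ by the inverse square root of their Gram matrix. This gives a basis $e_i(B)$ of the range which depends continuously on $B$. Whenever the $e_i(B)$ are bounded functions, we define a symmetric matrix and a symmetric tensor by
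\begin{align*}
\mathsf{M}(B) := \big(\scp{(B-\Lambda^{-1})e_i(B),e_j(B)}\big)_{i,j\le k'}, \qquad \mathsf{T}(B) := \Big(\int_D e_i(B)e_j(B)e_l(B)\d\zeta\Big)_{i,j,l\le k}.
\end{align*}
We have $\mathsf{M}(B_0) = 0$. Also $\mathsf{T}(B_0) = 0$, because $e_1,\dots,e_k$ are odd under $\zeta_1 \mapsto \pi-\zeta_1$.
\smallskip

\emph{Step 2: the map $W \mapsto (\mathsf{M},\mathsf{T})(B_W)$ is a submersion at $0$.} The projection $\Pi(B_W)$ is analytic in $W$ as an operator on $L^3(D)$, so the map is smooth. Denote derivatives at $0$ in the direction $W$ by a dot. First-order perturbation theory gives
\begin{align*}
\dot{\mathsf{M}}_{ij} = -\Lambda^{-2}\int_D We_ie_j \d\zeta, \qquad (-\Delta+1-\Lambda)\dot e_i = -(1-\Pi(B_0))We_i, \qquad \Pi(B_0)\dot e_i = 0.
\end{align*}
As a function of $(\zeta_1,\zeta_2)$, the product $e_ie_j$ is a combination of four products of cosines. Among their frequency vectors, $(n_i+n_j,m_i+m_j)$ is strictly the longest. This vector determines $\{i,j\}$, since a chord that is not a diameter is determined by its midpoint. In a nontrivial combination of the $e_ie_j$ with $i \le j$, a longest frequency therefore cannot cancel. So these products are linearly independent, and $W \mapsto \dot{\mathsf{M}}$ is onto.

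It remains to prescribe $\dot{\mathsf{T}}$ while keeping $\dot{\mathsf{M}} = 0$. Take $W = \sin(a\zeta_1)$ with $a$ even. Then $\dot{\mathsf{M}}_{ij} = 0$, for $i \ne j$ because $m_i \ne m_j$ and for $i=j$ because $W$ is odd under $\zeta_1 \mapsto \pi-\zeta_1$. Let $i,j,l \le k$ and $f_i(s) := \sin(n_is)$. We obtain $\dot e_i$ from $e_i$ on replacing $f_i$ by a solution of $-\dot f_i''-n_i^2\dot f_i = -Wf_i$ that vanishes at $0$ and $\pi$. Since $|n_j-n_l| < n_i < n_j+n_l$ and all these numbers are even, the function
\begin{align*}
v_{ijl}(s) := \frac{\cos((n_j-n_l)s)-\cos(n_is)}{2((n_j-n_l)^2-n_i^2)} - \frac{\cos((n_j+n_l)s)-\cos(n_is)}{2((n_j+n_l)^2-n_i^2)}
\end{align*}
is well defined, vanishes at $0$ and $\pi$, and solves $-v''-n_i^2v = f_jf_l$. Integration by parts gives $\int_0^\pi \dot f_if_jf_l = -\int_0^\pi Wf_iv_{ijl}$. Hence
\begin{align*}
\dot{\mathsf{T}}_{ijl} = -c_{ijl}\int_0^\pi \sin(as)\,\big(f_iv_{ijl}+f_jv_{jli}+f_lv_{lij}\big)(s)\d s,
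\end{align*}
where $c_{ijl}$ is a positive multiple of $\int_0^\pi\sin(m_is)\sin(m_js)\sin(m_ls)\d s$. As the $m_i$ are odd, the latter integral equals
\begin{align*}
\frac{4m_im_jm_l}{(m_i+m_j+m_l)(m_i+m_j-m_l)(m_i-m_j+m_l)(-m_i+m_j+m_l)} \ne 0.
\end{align*}
Each of $f_iv_{ijl}$, $f_jv_{jli}$, $f_lv_{lij}$ is a sine polynomial whose highest frequency is $n_i+n_j+n_l$, and this frequency has a negative coefficient. Now let $a$ run through the triple sums and order the triples by their sums. The resulting square matrix of the values $\dot{\mathsf{T}}_{ijl}$ is triangular with nonzero diagonal. This proves the submersion property.

By the inverse function theorem, there are a closed ball $\mathcal{B}$ around $0$ in the space of pairs of a symmetric matrix and a symmetric tensor, and a continuous map $z \mapsto W_z$ from $\mathcal{B}$ into a finite-dimensional subspace of $C^\infty(\ol D)$, such that
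\begin{align} \label{eq:section}
|W_z| \le 1/2 \qquad \text{and} \qquad (\mathsf{M},\mathsf{T})(B_{W_z}) = z \qquad (z \in \mathcal{B}).
\end{align}

\emph{Step 3: holes in place of the potential.} Let $D_\nu$, $\nu \in \N$, be smooth convex domains increasing to $D$. Consider the closed cubes $Q \subset D_\nu$ of the grid of mesh $1/\nu$, with centers $\zeta_Q$ and inscribed open balls $O_Q$. From each $O_Q$ remove the concentric closed ball whose capacity relative to $O_Q$ is $\nu^{-d}(1+W_z(\zeta_Q))$. Since $d \ge 2$, there is exactly one such ball, and its radius depends continuously on $z$. What remains of $D_\nu$ is a smooth connected domain $\Omega_{\nu,z}$. Let $B_{\nu,z}$ be the inverse of $-\Delta$ on $\Omega_{\nu,z}$ with Dirichlet conditions, extended by zero to $L^2(D)$. For fixed $\nu$ it is norm continuous in $z$, because only finitely many positive radii vary. We claim that
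\begin{align} \label{eq:homog}
\norm{B_{\nu,z_\nu}-B_{W_z}}_{L(L^2(D))} \longrightarrow 0 \qquad \text{whenever } \nu \to \infty \text{ and } z_\nu \to z.
\end{align}

We follow the argument of~\cite{CM}. Let $\chi_\nu$ be the continuous function which is $0$ in the holes, $1$ outside the $O_Q$ and harmonic in between. Its Dirichlet integral is the sum of the capacities, which is bounded. By Poincar\'e's inequality on the $O_Q$, we get $\chi_\nu \to 1$ strongly in $L^2(D)$ and weakly in $H^1(D)$. For $v \in H^1_0(\Omega_{\nu,z_\nu})$ let $v_Q$ be the mean of $v$ over $\partial O_Q$. Then
\begin{align*}
\int_D\nabla\chi_\nu\cdot\nabla v = \sum_Q \nu^{-d}(1+W_{z_\nu}(\zeta_Q))\,v_Q = \int_D(1+W_z)v + o(1)\norm{v}_{H^1}.
\end{align*}
The first equality is Green's formula. The second holds because $v_Q$ differs from the mean over $Q$ by at most $C\nu^{d/2-1}\norm{\nabla v}_{L^2(Q)}$ and because the cubes exhaust $D$. Now let $f_\nu \to f$ weakly in $L^2(D)$. The functions $v_\nu := B_{\nu,z_\nu}f_\nu$ are bounded in $H^1_0(D)$. Along a subsequence they converge to some $v$, weakly in $H^1_0(D)$ and strongly in $L^2(D)$. For $\psi \in C_c^\infty(D)$ and large $\nu$, testing with $\chi_\nu\psi$ gives
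\begin{align*}
\int_D\chi_\nu\nabla v_\nu\cdot\nabla\psi + \int_D\nabla\chi_\nu\cdot\nabla(\psi v_\nu) - \int_D v_\nu\nabla\chi_\nu\cdot\nabla\psi = \int_D f_\nu\chi_\nu\psi.
\end{align*}
In the limit this says $v = B_{W_z}f$. So $B_{\nu,z_\nu}f_\nu \to B_{W_z}f$ strongly for every weakly convergent sequence. As $B_{W_z}$ is compact, \eqref{eq:homog} follows.
\smallskip

\emph{Step 4: conclusion.} Dirichlet heat kernels are dominated by the Gaussian kernel. So normalized eigenfunctions with bounded eigenvalues are bounded in $L^\infty$, independently of the domain, and $L^2$-convergence of the $e_i(B_{\nu,z})$ implies convergence of $\mathsf{T}$. Thus, for large $\nu$, the map $\Psi_\nu(z) := (\mathsf{M},\mathsf{T})(B_{\nu,z})$ is defined and continuous on $\mathcal{B}$. By~\eqref{eq:section} and~\eqref{eq:homog}, it converges uniformly to the identity.

Let $z_0$ consist of the diagonal matrix with $k$ zeros followed by $k'-k$ ones and of the symmetric coefficient tensor of $F$. Choose $t>0$ so that $tz_0$ is interior to $\mathcal{B}$. For large $\nu$, the map $z \mapsto tz_0+z-\Psi_\nu(z)$ sends $\mathcal{B}$ into itself, and Brouwer's theorem gives a $z$ with $\Psi_\nu(z) = tz_0$. On $\Omega_{\nu,z}$, the eigenspace of $-\Delta$ for $\Lambda$ then has the orthonormal basis $e_1(B_{\nu,z}),\dots,e_k(B_{\nu,z})$, and its cubic form is $tF$. A dilation by $\sqrt\Lambda$ finishes the proof.
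\end{proof}

\section{An iterated-logarithm result}

We now transfer the behavior of the model system to~\eqref{eq:rd}. Fix $d \ge 2$ and $n \in \N$, and put $k := n+2$. Let $\Omega$, $c$ and $\phi_1,\dots,\phi_k$ be given by Theorem~\ref{thm:real} for the form~\eqref{eq:F}, and let $g$ be given by~\eqref{eq:g} with $0 < |\mu| \le 1$. We use the coordinates
\begin{align*}
\cx(y) := \mu c\,\big(\scp{y,\phi_1},\dots,\scp{y,\phi_k}\big) \qquad (y \in X).
\end{align*}
Differentiation of~\eqref{eq:real} shows that $\cx(\mu\xi^2) = \nabla F(\cx(\xi))$ for $\xi \in K$. Once $\rho \le \rho_0$ is fixed, we also have $|N(r)-\mu r^2| \le C|r|^3$ on $\R$. Together with the bounds on $H_\delta$, this gives an $M$, independent of $\delta \in [0,\omega/2]$, such that
\begin{align} \label{eq:reduced}
\cx(y(\cdot)) \text{ is an $(M,\delta)$-curve for every undisturbed solution $y$ of~\eqref{eq:trunc} in } \mathcal{M}_\delta.
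\end{align}
Orbits coming from other equilibria could in principle fill the gap that Lemma~\ref{lm:orthant} leaves near the origin. The next lemma excludes this, and it is the only place where $\mu$ has to be small.

\begin{lm} \label{lm:shape}
There is a $\mu_0 \in (0,1]$, depending only on $\Omega$, such that for $0<|\mu|\le\mu_0$ and all $\theta \in \Theta$ sufficiently close to $0$,
\begin{align} \label{eq:shape}
\cx_k(\theta) \ge -C\big(\norm{P_+\theta} + \norm{\theta}^{1+\alpha}\big).
\end{align}
\end{lm}

\begin{proof}
\emph{Step 1: all nonzero equilibria have negative energy.} An equilibrium $v$ satisfies $-Av = \mu v^2-v^3$. Testing with $v$, we find
\begin{align} \label{eq:energy}
E(v) = \frac\mu6\int_\Omega v^3 - \frac14\int_\Omega v^4 = \frac16\scp{-Av,v} - \frac1{12}\int_\Omega v^4.
\end{align}
Suppose that $E(v) \ge 0$. The first expression and H\"older's inequality give $\norm{v}_{L^4} \le C|\mu|$. By~\eqref{eq:comp} with $\lambda = 2$, $t=1$, $y_1 = v$ and $y_2 = 0$, it follows that $\norm{v}_Y \le C|\mu|$. Therefore
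\begin{align*}
\scp{-Av,v} \le \frac{1}{3\omega}\norm{Av}^2 = \frac{1}{3\omega}\int_\Omega(\mu-v)^2v^4 \le C\mu^2\int_\Omega v^4,
\end{align*}
where $C$ depends only on $\Omega$. For small $\mu$, the second expression in~\eqref{eq:energy} forces $v=0$.
\smallskip

\emph{Step 2: near $0$, all orbits in $\Theta$ come from $0$.} By Step 1 and the gradient structure, $E<0$ on $\Theta\setminus\{0\}$. Since $E$ is continuous on the compact set $\Theta$, the sets $\{\theta \in \Theta: E(\theta) > -a\}$ with $a>0$ form a neighborhood basis of $0$ in $\Theta$, for the norms of both $X$ and $Y$. They are invariant in backward time. So an orbit $y$ in $\Theta$ with $y(0) = \theta$ stays in any prescribed $Y$-neighborhood of $0$ for all $t \le 0$, provided $\theta$ is close enough to $0$. Small equilibria lie in $\mathcal{M}_0$. By~\eqref{eq:reduced} their coordinates satisfy $|x|^2/2 \le \partial_1F(x) \le M|x|^3$, so $0$ is an isolated equilibrium. Hence $y(t) \to 0$ as $t \to -\infty$.
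\smallskip

\emph{Step 3.} For $\theta$ close to $0$, the orbit $y$ is thus a tempered solution of~\eqref{eq:trunc}. Let $\ol y$ be given by Lemma~\ref{lm:mf}(iii). Then $\ol x := \cx(\ol y)$ is an $(M,0)$-curve which is uniformly small and tends to $0$ as $t \to -\infty$. Lemma~\ref{lm:orthant} gives $\ol x_k(0) \ge -C|\ol x(0)|^{1+\alpha}$. Since $|\ol x(0)-\cx(\theta)| \le C(\norm{P_+\theta}+\norm{\theta}^2)$, this proves~\eqref{eq:shape}.
\end{proof}

Let $\xi^\eps \in K$ be the point with $\cx(\xi^\eps) = x^\eps$, see~\eqref{eq:xeps}.

\begin{lm} \label{lm:far}
Let $0<|\mu|\le\mu_0$ and $C_0>0$. If $\eps$ is sufficiently small, then every $y \in X$ with $\norm{y-\xi^\eps} \le C_0\norm{\xi^\eps}^2$ satisfies $\norm{y}_\Theta \ge 2/\log_n(1/\eps)$.
\end{lm}

\begin{proof}
Let $\theta \in \Theta$ be nearest to $\xi^\eps$. Since $0 \in \Theta$ and $P_+\xi^\eps = 0$, we have $\norm{\theta} \le 2\norm{\xi^\eps}$ and $\norm{P_+\theta} \le \norm{\xi^\eps}_\Theta$. As $x_k^\eps < 0$, \eqref{eq:shape} yields
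\begin{align*}
|x^\eps_k| \le C\big(\norm{\xi^\eps}_\Theta + |x^\eps|^{1+\alpha}\big).
\end{align*}
By~\eqref{eq:xeps}, both $|x^\eps|^{1+\alpha}$ and $|x^\eps|^2$ are $o(|x_k^\eps|)$ as $\eps \to 0$. So $\norm{y}_\Theta \ge |x^\eps_k|/C$. The right-hand side is a constant times a fixed negative power of $\log_{k-1}(1/\eps) = \log\log_n(1/\eps)$, and so it exceeds $2/\log_n(1/\eps)$ for small $\eps$.
\end{proof}

We can now prove the main result.

\begin{thm} \label{thm:main}
Let $d \ge 2$ and $n \in \N$. There are a bounded connected domain $\Omega \subset \R^d$ with $C^\infty$ boundary, a function $\phi \in X\setminus\{0\}$ and a number $\mu_0 > 0$ with the following property. Let $g(r) = r+\mu r^2-r^3$ with $0<|\mu|\le\mu_0$, and let $h$ satisfy Condition~\ref{cond}(iii) and $\scp{h,\phi} \ne 0$. Then, for all sufficiently small $\delta > 0$:
\begin{itemize}
\item[(i)] There are $y_0 \in \Theta$, $T > 0$ and $u \in \mathcal{U}$, supported in $[0,1]$ and with $\norm{u}_\infty \le \delta$, such that $\norm{S_u(T,y_0)}_\Theta \ge 1/\log_n(1/\delta)$.
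\item[(ii)] There are $y_0 \in X$ with $\norm{y_0}_\Theta \le \delta$ and $T > 1/\delta$ such that $\norm{S_0(T,y_0)}_\Theta \ge 1/\log_n(1/\delta)$. Up to time $T$, this solution stays in a ball around $0$ whose radius tends to $0$ with $\delta$.
\item[(iii)] The global attractor $\Theta_\delta$ of the undisturbed equation with nonlinearity $g(r)+\delta r$ satisfies $\dist(\Theta_\delta,\Theta) \ge 1/\log_n(1/\delta)$.
\end{itemize}
In particular, all $\beta \in \mathcal{KL}$ and $\gamma \in \mathcal{K}$ for which the local estimate~\eqref{eq:iss} holds satisfy~\eqref{eq:lower} for all sufficiently small $\delta$.
\end{thm}

\begin{proof}
Take $\Omega$ and $\mu_0$ as above and $\phi := \phi_k$. We fix $\rho \le \min\{\rho_0,1/(2C_*)\}$, where $C_*$ is the constant in~\eqref{eq:flip} below, which depends only on $\Omega$, $\mu$ and $h$. This fixes $M$ and $\kappa$. Put $\eps := \delta^2$. For small $\delta$ we have $2/\log_n(1/\eps) \ge 1/\log_n(1/\delta)$. By Lemma~\ref{lm:far}, it therefore suffices in each part to reach a point of the form $\xi^\eps + O(\norm{\xi^\eps}^2)$.
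\smallskip

\emph{Proof of (ii).} Let $y^0$ be the solution in $\mathcal{M}_0$ with $y^0(0) = \xi^\eps+H_0(\xi^\eps)$. By~\eqref{eq:reduced}, Lemma~\ref{lm:escape}(ii) applies to $\cx(y^0)$. It gives a time $T \ge 1/(4\eps) > 1/\delta$ and a point $x^* = \cx(y^0(-T))$ with~\eqref{eq:xstar}. On $[-T,0]$ we have $\norm{y^0(t)}_Y \le C|x^\eps|$, which tends to $0$ with $\delta$. So $y^0$ solves the untruncated equation there. Also $\norm{y^0(-T)}_\Theta \le \norm{y^0(-T)} \le C\eps \le \delta$. Thus $y_0 := y^0(-T)$ has the required properties.
\smallskip

\emph{Proof of (i).} We keep $y^0$, $T$ and $x^*$, and use the disturbance to reverse the sign of the last coordinate. Since $\cx_k(h) \ne 0$, we can define
\begin{align*}
b := 2x_k^*/\cx_k(h), \qquad u(t) := b \ \text{ on } [-T,-T+1], \qquad u(t) := 0 \ \text{ elsewhere}.
\end{align*}
Then $|b| \le C\eps \le \delta$. Let $y$ be the corresponding tempered solution from Lemma~\ref{lm:mf}(ii). Up to and including~\eqref{eq:flip}, all constants depend only on $\Omega$, $\mu$ and $h$. We have
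\begin{align} \label{eq:close}
\norm{y(t)-y^0(t)}_Y \le C|x_k^*|\,\e^{-\omega(t+T)} \qquad (t \le 0).
\end{align}
We integrate the equation for $P_0(y-y^0)$ over $[-T,0]$ and use $P_0y(0) = P_0y^0(0)$, \eqref{eq:close} and the Lipschitz bound for $N$. This gives
\begin{align*}
\big|\cx(y(-T)) - (x^*-b\,\cx(h))\big| \le C\rho|x_k^*|.
\end{align*}
Moreover, since $y^0(-T) \in \mathcal{M}_0$ and $\eps^2 \le |x_k^*| \le \eps$,
\begin{align*}
\norm{P_+y(-T)} + \norm{P_0y(-T)}^2 \le C(\eps^2+|x_k^*|) \le C|x_k^*|.
\end{align*}
On $(-\infty,-T]$ the solution $y$ is undisturbed. So Lemma~\ref{lm:mf}(iii), shifted in time, gives a solution $\ol y$ in $\mathcal{M}_0$ such that $\ol x := \cx(\ol y(-T))$ satisfies
\begin{align} \label{eq:flip}
\big|\ol x - (x^*-b\,\cx(h))\big| \le C_*\rho|x_k^*| \le \tfrac12|x_k^*|, \qquad \norm{y(t)-\ol y(t)}_Y \le C\eps \quad (t \le -T).
\end{align}
The last coordinate of $x^*-b\,\cx(h)$ is $-x_k^* = |x_k^*|$. By~\eqref{eq:xstar} and~\eqref{eq:flip},
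\begin{align*}
\tfrac12\eps^{9/8} \le \tfrac12|x_k^*| \le \ol x_k \le \tfrac32|x_k^*| \qquad \text{and} \qquad |\ol x_j-x_j^*| \le C|x_k^*| \le C\eta\,x_j^* \quad (j<k).
\end{align*}
For small $\delta$ it follows that $\ol x \in \mathcal{C}$, $\ol x_k > 0$ and $|\ol x| \le C\eps$. Lemma~\ref{lm:escape}(i) and~\eqref{eq:flip} now give $\norm{y(t)}_Y \le C\eps$ for all $t \le -T$. Together with~\eqref{eq:close} on $[-T,0]$, this shows that $\norm{y(t)}_Y \le \rho$ for all $t \le 0$. So $y$ solves~\eqref{eq:rd}. It is bounded and undisturbed on $(-\infty,-T]$, and hence $y_0 := y(-T)$ belongs to $\Theta$. Finally, $\norm{y(0)-y^0(0)} \le C\eps \le \norm{\xi^\eps}^2$. A time shift by $T$ gives (i).
\smallskip

\emph{Proof of (iii).} Let $y$ be the solution in $\mathcal{M}_\delta$ with $y(0) = \xi^\eps+H_\delta(\xi^\eps)$, and let $x := \cx(y)$. By Lemma~\ref{lm:escape}(ii), we have $|x| \le 2|x^\eps|$ on an interval $[-T,0]$ and $|x(-T)| \le 2\delta^2$. Whenever $|x| \le 3\delta^2$,
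\begin{align*}
\frac12\frac{\mathrm{d}}{\mathrm{d}t}|x|^2 \ge (\delta-C|x|)|x|^2 \ge 0.
\end{align*}
So $|x(t)| \le 2\delta^2$ for all $t \le -T$. Thus $\norm{y(t)}_Y \le \rho$ on $(-\infty,0]$, and $y$ is a bounded solution there of the untruncated equation with nonlinearity $g(r)+\delta r$. Hence $y(0) \in \Theta_\delta$, which proves (iii).
\smallskip

The bounds~\eqref{eq:lower} follow on inserting the solutions from (i) and (ii) into~\eqref{eq:iss}.
\end{proof}

Part (ii) has two further consequences for these equations. First, take $\delta = 1/t$ and restart the solution at time $T-t$. This shows that every ball $B \subset X$ around $0$ satisfies
\begin{align*}
\dist(S_0(t,B),\Theta) \ge 1/\log_n t
\end{align*}
for all large $t$, although each single solution converges at least algebraically. Second, let $V$ be a Lyapunov function of the kind constructed in~\cite{DKS}: it is defined near $\Theta$, has Lipschitz constant $1$, vanishes on $\Theta$, does not increase along undisturbed solutions, and satisfies $V \ge \underline\psi(\norm{\cdot}_\Theta)$ with $\underline\psi \in \mathcal{K}$. Then (ii) gives $\underline\psi(1/\log_n(1/\delta)) \le \delta$. So, for small $r$, the value $\underline\psi(r)$ is at most the reciprocal of a tower of $n$ exponentials of $1/r$, however $V$ is chosen.

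The domains in Theorem~\ref{thm:main} have many holes, and both $\Omega$ and $\mu_0$ depend on $n$. Our argument does not cover the odd nonlinearity with $\mu = 0$. We also do not know whether every single equation satisfying Condition~\ref{cond} admits a gain of the form $1/\log_n(1/\delta)$ for some $n$. By Theorem~\ref{thm:main}, such an $n$ cannot be bounded in terms of the dimension and the degree of the nonlinearity.

\begin{small}
\begin{thebibliography}{99}

\bibitem{ACT} J.M. Arrieta, A.N. Carvalho, C.R. Takaessu Jr.: Shadowing for infinite dimensional dynamical systems. arXiv:2502.08315

\bibitem{BV} A.V. Babin, M.I. Vishik: Attractors of evolution equations. North-Holland (1992)

\bibitem{CH} B. Choi, P.-K. Hung: Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510

\bibitem{CM} D. Cioranescu, F. Murat: A strange term coming from nowhere. In: Topics in the mathematical modelling of composite materials, Birkh\"auser (1997), 45--93

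\bibitem{CdV} Y. Colin de Verdi\`ere: Construction de laplaciens dont une partie finie du spectre est donn\'ee. Ann. Sci. \'Ecole Norm. Sup. 20 (1987), 599--615

\bibitem{DP} E.N. Dancer, P. Pol\'a\v{c}ik: Realization of vector fields and dynamics of spatially homogeneous parabolic equations. Mem. Amer. Math. Soc. 140 (1999), no.~668

\bibitem{DKS} S. Dashkovskiy, O. Kapustyan, J. Schmid: A local input-to-state stability result w.r.t.~attractors of nonlinear reaction-diffusion equations. Math. Control Signals Systems 32 (2020). arXiv:1909.07022

\bibitem{GPS} V.A. Galaktionov, S.I. Pohozaev, A.E. Shishkov: On convergence in smooth gradient systems with branching of equilibria. arXiv:0902.0286

\bibitem{HJ} A. Haraux, M.A. Jendoubi: Decay estimates to equilibrium for some evolution equations with an analytic nonlinearity. Asymptot. Anal. 26 (2001), 21--36

\bibitem{Henry} D. Henry: Geometric theory of semilinear parabolic equations. Springer (1981)

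\bibitem{Kar} I. Karafyllis: On the relation of IOS-gains and asymptotic gains for linear systems. arXiv:2001.06636

\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski: Proof of the gradient conjecture of R.~Thom. Ann. of Math. 152 (2000), 763--792

\bibitem{Loj} S. \L ojasiewicz: Ensembles semi-analytiques. IHES lecture notes (1965)

\bibitem{Robinson} J.C. Robinson: Infinite-dimensional dynamical systems. Cambridge University Press (2001)

\bibitem{SKD} J. Schmid, O. Kapustyan, S. Dashkovskiy: Asymptotic gain results for attractors of semilinear systems. arXiv:1909.06302

\bibitem{Simon} L. Simon: Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. Ann. of Math. 118 (1983), 525--571

\end{thebibliography}
\end{small}

\end{document}
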